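\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\seq}{\mathsf{seq}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bw}{\bar w}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\begin{document}

\title[Optimal tail bounds for Ridgeless interpolators]{Optimal Tail Bounds for the Distribution of Ridgeless Least Squares Interpolators}
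\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{exchangeable pairs, minimum norm interpolator, ridge regression, universality}

\begin{abstract}
Han and Xu proved that, when the sample size $m$ and the dimension $n$ are proportional, Lipschitz functions of the Ridge(less) estimator are predicted by a Ridge estimator in a Gaussian sequence model, uniformly along the regularization path. Their bound on the probability of an error $\epsilon$ is $Cne^{-n\epsilon^4/C}$ for Gaussian designs. For sub-gaussian designs it is roughly $\epsilon^{-13}n^{-1/6}$, and localized signals are excluded.

We prove the bound $Cne^{-n\epsilon^2/C}$ for all designs with independent sub-gaussian entries and all signals. Both the exponent and the resulting uniform rate $\sqrt{\log n/n}$ are optimal. The bound follows from a theorem that is free of the dimension and allows any covariance and any regularization, including none, away from the interpolation threshold. In the prediction norm, this theorem also gives the nonparametric extension conjectured by Han and Xu.
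\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
We observe $m$ samples from the linear model
\[
Y=X\mu_0+\xi,\qquad X=Z\Sigma^{1/2}\in\R^{m\times n},
\]
where $\mu_0\in\R^n$ is unknown, $Z$ has independent standardized entries, and the entries of $\xi$ have variance $\sigma_\xi^2$. Write $\phi\equiv m/n$. The Ridge estimator and its Ridgeless limit are
\[
\hmu_\eta\equiv(X^\top X+n\eta I)^{-1}X^\top Y\quad(\eta>0),\qquad \hmu_0\equiv\lim_{\eta\downarrow0}\hmu_\eta .
\]
When $X$ has rank $m$, $\hmu_0$ is the interpolator of least Euclidean norm.

The quadratic risks of these estimators are well understood \cite{HMRT,CM}. Han and Xu \cite{HX} went further and described their distribution. They compared $\hmu_\eta$ with the sequence model estimator
\begin{equation}\label{eq:seq}
\hmu^{\seq}_\eta\equiv(\Sigma+\tau_\eta I)^{-1}\Sigma^{1/2}\big(\Sigma^{1/2}\mu_0+\gamma_\eta g/\sqrt n\big),\qquad g\sim\mathcal N(0,I_n),
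\end{equation}
where $(\gamma_\eta,\tau_\eta)$ solves the fixed point equation \eqref{eq:fpe} below. This paper determines the accuracy of that description.

\subsection{Accuracy of the distributional characterization}
Let $m\asymp n$ and let $\mathsf g:\R^n\to\R$ be $1$-Lipschitz. Put $\Xi_K\equiv[0,K]$ if $\phi^{-1}\ge1+1/K$, and $\Xi_K\equiv[1/K,K]$ otherwise. The quantity of interest is
\[
\Delta(\mathsf g)\equiv\sup_{\eta\in\Xi_K}\big|\mathsf g(\hmu_\eta)-\E\mathsf g(\hmu_\eta^{\seq})\big| .
\]
The table compares the main theorems of \cite{HX} with our result. In it, $\vartheta>0$ is small and $\mathcal U_\vartheta$ is a set of delocalized signals in the unit ball.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
 & design & signals & $\Prob(\Delta(\mathsf g)>\epsilon)$\\\hline
\cite[Theorem 2.2-(1)]{HX} & Gaussian & $\norm{\mu_0}\le1$ & $Cne^{-n\epsilon^4/C}$\\
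\cite[Theorem 2.3-(1)]{HX} & sub-gaussian & $\mu_0\in\mathcal U_\vartheta$ & $C\epsilon^{-13}n^{-1/6+3\vartheta}$\\
Corollary \ref{cor:prop} & sub-gaussian & $\norm{\mu_0}\le1$ & $Cne^{-n\epsilon^2/C}$
\end{tabular}
\end{center}

The first bound gives the rate $(\log n/n)^{1/4}$, and the second is informative only above $n^{-1/78}$. The third gives $\sqrt{\log n/n}$, which cannot be improved even for Gaussian designs (Proposition \ref{prop:lower}). It also supplies the exponential tails for non-Gaussian designs that were left open in \cite[Remark 2]{HX}. The conditions $\norm{\Sigma^{-1}}\lesssim1$ and $\sigma_\xi\gtrsim1$ of the second row are not needed.

Standard concentration inequalities do not give such a bound. The function $\mathsf g$ need not be convex or smooth, and $Z$ may be discrete. Lipschitz functions of independent signs have no dimension-free concentration in general.

\subsection{Beyond the proportional regime}
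Han and Xu conjectured that their characterization extends to the nonparametric regime, as long as the $\ell_2$ risk is above the order $m^{-1/2}$ \cite[Section 1.5.1]{HX}. Our main result, Theorem \ref{thm:main}, assumes no relation between $m$ and $n$. Whenever the theoretical prediction risk is $O(\sigma_\xi^2)$, it gives an error of order $\sigma_\xi\sqrt{\log m/m}$ for test functions that are Lipschitz in the prediction norm (Corollary \ref{cor:np}). This includes benign overfitting with $n\gg m$.

\subsection{Further literature}
\subsubsection{Relation to mean-field theory and universality}
Characterizations by Lipschitz test functions were obtained for the Lasso with Gaussian designs in \cite{MM,CMW}. Universality for isotropic Ridge regression was proved in \cite{HS}, and block dependent designs are treated in \cite{LS}. These works, like \cite{HX}, locate an estimator by approximating optimal values, and the passage from values to minimizers costs a square root. We study the estimator directly.

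Other results concern more special functionals. Dimension-free risk formulae appear in \cite{CM,MS}, entrywise laws in \cite{BHX,Han}, and limit laws for linear contrasts or prediction scores in \cite{Lou,LDD,ZLTL}. Several of them allow designs or losses that we do not. For arbitrary Lipschitz functions of the Ridge(less) path, we know of no earlier improvement of the rates in \cite{HX}.

\subsubsection{Relation to Stein's method and resolvent methods}
Bounding a transport distance by the score along an Ornstein--Uhlenbeck flow goes back to \cite{OV}. It was combined with Stein kernels in \cite{LNP} and with exchangeable pairs in \cite{Bon,FK,ZX}. Positive parts of the score are used in \cite{LA}. In place of a Hermite expansion, we use an exact identity built from Barker's acceptance ratio \cite{Bar}. One step decouples two variables at the price of their mutual information, as in \cite{RZ,XR}. Section \ref{sec:apriori} adapts the row-by-row martingale interpolation of \cite{CM}.

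\subsection{Organization}
Section \ref{sec:main} states the results and Section \ref{sec:outline} outlines the proof. Sections \ref{sec:prelim}--\ref{sec:score} contain the estimates, and Section \ref{sec:proofs} combines them.

\subsection{Notation}
$\norm\cdot$ is the Euclidean or operator norm, $\norm\cdot_F$ the Frobenius norm, and $\norm\cdot_*$ the nuclear norm. For $D\succeq0$, $\norm y_D\equiv\norm{D^{1/2}y}$. The standard basis vectors are $e_j$. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $K$ and may change between occurrences.

\section{Distribution of Ridge(less) estimators}\label{sec:main}

\subsection{The fixed point equation}
Call $\eta$ \emph{admissible} if $\eta>0$, or if $\eta=0$ and $m<n$. For such $\eta$, $\tau_\eta>0$ and $\gamma_\eta\ge0$ are determined by
\begin{equation}\label{eq:fpe}
\phi-\frac\eta{\tau_\eta}=\frac1n\tr P_\eta,\qquad \phi\gamma_\eta^2=\sigma_\xi^2+\bar R_\eta,
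\end{equation}
where $P_\eta\equiv\Sigma(\Sigma+\tau_\eta I)^{-1}$ and $\bar R_\eta\equiv\E\norm{\hmu_\eta^{\seq}-\mu_0}_\Sigma^2$. With $\bw_\eta\equiv-(I-P_\eta)\Sigma^{1/2}\mu_0$, the second equation reads
\begin{equation}\label{eq:varsigma}
\varsigma_\eta^2\equiv\phi\gamma_\eta^2=\frac{\sigma_\xi^2+\norm{\bw_\eta}^2}{1-\tr P_\eta^2/m}.
\end{equation}
The first equation gives $d(\eta/\phi)/d\tau_\eta=1-\tr P_\eta^2/m\in(0,1)$, so $\tau_\eta$ increases with $\eta$.

\subsection{Working assumptions}
Fix $K>1$.

\begin{assumption}\label{as:A}
$\Sigma$ is positive definite and $\xi=\sigma_\xi\xi_0$ with $\sigma_\xi\ge0$. The entries of $Z$ and $\xi_0$ are independent, with mean $0$, variance $1$ and $\psi_2$-norm at most $K$.
\end{assumption}

\begin{assumption}\label{as:B}
$\tr P_\eta^2\le(1-1/K)m$.
\end{assumption}

Assumption \ref{as:B} bounds the variance inflation in \eqref{eq:varsigma}, which diverges at the interpolation threshold. If it holds at $\eta$, it holds at every larger value.

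\subsection{Main results}
For $\Omega\in\R^{n\times n}$, let
\[
B_\eta\equiv\Omega(\Sigma+\tau_\eta I)^{-1}\Sigma^{1/2},\qquad \mathfrak c_\eta(\Omega)\equiv\norm{B_\eta}+\norm{B_\eta}_*/m .
\]
Since $\tr P_\eta\le m$,
\begin{equation}\label{eq:cbounds}
\mathfrak c_\eta(\Sigma^{1/2})\le2,\qquad \mathfrak c_\eta(I)\le\min\Big\{2\norm{\Sigma^{-1}}^{1/2},\ \frac{1+n/m}{2\sqrt{\tau_\eta}}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as:A} holds, $\eta_0\le\eta_1$ are admissible, and Assumption \ref{as:B} holds at $\eta_0$. There is $C=C(K)$ such that the following holds. For all $\mu_0\in\R^n$, all $\Omega$, all $\mathsf g$ with $|\mathsf g(\mu)-\mathsf g(\mu')|\le\norm{\Omega(\mu-\mu')}$, and all $\epsilon\in(0,1]$,
\[
\Prob\Big(\exists\,\eta\in[\eta_0,\eta_1]:\ \big|\mathsf g(\hmu_\eta)-\E\mathsf g(\hmu_\eta^{\seq})\big|>\epsilon\,\varsigma_\eta\,\mathfrak c_\eta(\Omega)\Big)\le Cm\log\Big(\frac{e\tau_{\eta_1}}{\tau_{\eta_0}}\Big)e^{-m\epsilon^2/C}.
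\]
\end{theorem}

The first consequence contains the settings of both main theorems of \cite{HX}.

\begin{corollary}\label{cor:prop}
Suppose Assumption \ref{as:A} holds, $1/K\le\phi\le K$, and each of $\norm\Sigma$, $\tr(\Sigma^{-1})/n$ and $\sigma_\xi^2$ is at most $K$. Then for every $1$-Lipschitz $\mathsf g$ and $\epsilon\in(0,1]$,
\[
\sup_{\norm{\mu_0}\le1}\Prob\Big(\sup_{\eta\in\Xi_K}\big|\mathsf g(\hmu_\eta)-\E\mathsf g(\hmu_\eta^{\seq})\big|>\epsilon\Big)\le Cne^{-n\epsilon^2/C}.
\]
\end{corollary}

In the second consequence, $m$, $n$, $\Sigma$ and $\mu_0$ are restricted only through the risk.

\begin{corollary}\label{cor:np}
Suppose Assumption \ref{as:A} holds, $\sigma_\xi>0$, $\eta$ is admissible, and $\bar R_\eta\le(K-1)\sigma_\xi^2$. If $\mathsf g$ is $1$-Lipschitz for $\norm\cdot_\Sigma$, then for $\epsilon\in(0,1]$,
\[
\Prob\big(|\mathsf g(\hmu_\eta)-\E\mathsf g(\hmu_\eta^{\seq})|>\epsilon\sigma_\xi\big)\le Cme^{-m\epsilon^2/C}.
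\]
\end{corollary}

The error is thus negligible against the natural scale $\bar R_\eta^{1/2}$ once $\bar R_\eta\gg\sigma_\xi^2\log m/m$. For $\sigma_\xi\asymp1$ this contains the conjectured range $\bar R_\eta\gtrsim m^{-1/2}$. If the conjecture is read in terms of the root risk, its range is reached up to a factor $\sqrt{\log m}$.

Finally, Corollary \ref{cor:prop} is sharp in two respects.

\begin{proposition}\label{prop:lower}
Let $n=2m$, $\Sigma=I$, $\mu_0=0$, and let $Z,\xi$ be standard Gaussian. There are absolute constants $C,c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item For $\mathsf g(\mu)=\mu_1$ and $\epsilon\le1/4$, $\Prob(|\mathsf g(\hmu_0)-\E\mathsf g(\hmu_0^{\seq})|>\epsilon)\ge ce^{-Cn\epsilon^2}$.
\item There are $1$-Lipschitz functions $\mathsf g=\mathsf g_n$ such that, with probability tending to one, $\sup_{\eta\in[0,1]}|\mathsf g(\hmu_\eta)-\E\mathsf g(\hmu_\eta^{\seq})|\ge c\sqrt{\log n/n}$.
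\end{enumerate}
\end{proposition}

\begin{remark}
Our results concern the estimator. We do not treat the companion statements of \cite{HX} on the residual. We also do not claim that the prefactor $m$ is needed at a single $\eta$, or that $\mathfrak c_\eta(I)$ is the best factor when $n\gg m$.
\end{remark}

\section{Proof outline}\label{sec:outline}

\subsection{Reparametrization}
Until Section \ref{sec:proofmain}, we assume Assumption \ref{as:A}, fix $\eta>0$ satisfying Assumption \ref{as:B}, and drop the subscript $\eta$. The case $\varsigma=0$ is trivial, so we rescale $(\mu_0,\xi)$ to have $\varsigma=1$. Put
\[
\kappa\equiv\frac1K,\qquad\ell\equiv\frac{\eta}{\phi\tau}=1-\frac{\tr P}m,\qquad b_0\equiv\frac{\tr P^2}m,\qquad A\equiv\frac Z{\sqrt m},\qquad\zeta\equiv\frac\xi{\sqrt m}.
\]
Then $0<\ell<1$, $b_0\le1-\kappa$ and $\sigma_\xi^2+\norm\bw^2=1-b_0$. No constant below depends on $\ell$.

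Define $y$ by $\hmu=(\Sigma+\tau I)^{-1}\Sigma^{1/2}(\Sigma^{1/2}\mu_0+y)$. Let $w\equiv\Sigma^{1/2}(\hmu-\mu_0)$ and $v\equiv(\zeta-Aw)/\ell$. The normal equations become
\begin{equation}\label{eq:system}
y=w+A^\top v,\qquad Aw+\ell v=\zeta,\qquad w=\bw+Py .
\end{equation}
By \eqref{eq:seq}, we have to compare $x\equiv\sqrt m\,y$ with $g$. Fix a deterministic symmetric matrix $D$ and a level $p$ with
\begin{equation}\label{eq:D}
P\preceq2D\preceq2I,\qquad\tr D\le2m,\qquad1\le\log m\le p\le\theta_0^2m,
\end{equation}
where $\theta_0=\theta_0(K)$ is small enough. Set $\theta\equiv\sqrt{p/m}$. The abbreviation \emph{w.h.p.} means with probability at least $1-m^Ce^{-p}$.

\begin{theorem}\label{thm:core}
For every $1$-Lipschitz $f:\R^n\to\R$,
\[
\Prob\big(|f(Dx)-\E f(Dg)|>C\sqrt p\big)\le m^Ce^{-p/2}.
\]
\end{theorem}

\subsection{Outline for Theorem \ref{thm:core}}

(\textbf{Step 1}: \emph{Invertibility and truncation}). We show that \eqref{eq:system} is well conditioned, and reduce to entries bounded by $C\sqrt{\log(1/\theta)}$.

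(\textbf{Step 2}: \emph{A priori estimates}). We reveal the rows one at a time. This determines $\norm v^2$ to accuracy $\theta$, and controls the matrix $M$ that gives the response of $y$ to a perturbation of the first equation in \eqref{eq:system}.

(\textbf{Step 3}: \emph{The score}). We move $x$ to $g$ along the Ornstein--Uhlenbeck flow with rate $D^{-1}$. Resampling single entries of $Z$ expresses the mean velocity as a conditional expectation of an explicit vector. One part of this vector is small by Gaussian concentration in $g$. The other part is linear in $M-I$, which is not small. Its conditional expectation is small, because the flow retains little information about the data.

(\textbf{Step 4}: \emph{Integration}). The velocity bounds integrate to $C\sqrt p$.

\section{Proof preliminaries}\label{sec:prelim}

\subsection{Technical tools}
Besides the Gaussian Poincar\'e and concentration inequalities and Bernstein's inequality for martingales, we use three results.

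\emph{Hanson--Wright inequality} \cite{RV13}. Let $z$ have independent centered coordinates with unit variance and $\psi_2$-norm at most $C$. For any matrix $T$,
\[
|z^\top Tz-\tr T|\le C(\sqrt u\norm T_F+u\norm T)
\]
with probability at least $1-2e^{-u}$. Also $\E\exp(z^\top Tz-\tr T)\le\exp(C\norm T_F^2)$ if $\norm T\le c$. A net of the unit sphere of $\R^m$ then shows that, for $0\preceq T\preceq I$, with probability at least $1-2e^{-m}$,
\begin{equation}\label{eq:net}
\norm{ZTZ^\top-(\tr T)I}\le C(\sqrt m\norm T_F+m\norm T),\qquad\norm{ZT^{1/2}}\le C\sqrt{m+\tr T}.
\end{equation}
The second bound does not need unit variances.

\emph{Small balls} \cite[Corollary 1.4]{RV15}. Let $z$ have independent coordinates with $\sup_a\Prob(|z_i-a|\le\epsilon)\le q$ for all $i$. If $\Pi$ is an orthogonal projection of rank $d$, then $\Prob(\norm{\Pi z}\le\epsilon\sqrt d)\le(Cq)^d$.

\emph{Matrix norms} \cite{Lat,Tal}. Let $E$ have independent centered entries bounded by $a$. For $u\ge1$, with probability at least $1-4e^{-u}$,
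\begin{equation}\label{eq:latala}
\norm E\le C\Big\{\max_i\Big(\sum_j\E E_{ij}^2\Big)^{\frac12}+\max_j\Big(\sum_i\E E_{ij}^2\Big)^{\frac12}+\Big(\sum_{i,j}\E E_{ij}^4\Big)^{\frac14}+a\sqrt u\Big\}.
\end{equation}

\subsection{Invertibility}
The first lemma follows the usual splitting of the sphere into compressible and incompressible vectors.

\begin{lemma}\label{lem:rect}
Let $Z$ be a matrix of any size with entries as in Assumption \ref{as:A}. Let $\Pi$ be an orthogonal projection of rank $d$, and $\mathcal V$ a subspace with $\dim\mathcal V\le(1-\kappa/4)d$. With probability at least $1-Ce^{-cd}$, $\norm{\Pi Zz}\ge c\sqrt d$ for all unit vectors $z\in\mathcal V$.
\end{lemma}

\begin{proof}
By a net argument, $\norm{\Pi Z|_{\mathcal V}}\le C_1\sqrt d$ outside an event of probability $2e^{-d}$. Put $a=1/(16C_1)$ and let $\epsilon$ be a small constant. Call a unit vector $z\in\mathcal V$ spread if $\sum_jz_j^2\mathbf 1(|z_j|\le\epsilon)\ge a^2$.

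For spread $z$, the Berry--Esseen theorem applied to the small coordinates gives $\sup_u\Prob(|(Zz)_i-u|\le\epsilon)\le C\epsilon$. Hence $\Prob(\norm{\Pi Zz}\le\epsilon\sqrt d)\le(C\epsilon)^d$, with $C$ independent of $\epsilon$. The spread vectors have an $\epsilon/(2C_1)$-net of size $(C/\epsilon)^{(1-\kappa/4)d}$. For small $\epsilon$, a union bound gives $\norm{\Pi Zz}\ge\epsilon\sqrt d/2$ for all of them.

Any other unit $z\in\mathcal V$ is within $a$ of its restriction to $\{j:|z_j|>\epsilon\}$. This set has at most $\epsilon^{-2}$ elements. It lies in the fixed set of at most $d/\epsilon^2$ indices $j$ for which the projection of $e_j$ on $\mathcal V$ is longer than $\epsilon$. So these vectors have a $4a$-net of size polynomial in $d$. By Hanson--Wright, $\norm{\Pi Zz}\ge\sqrt d/2$ on the whole net with probability at least $1-Ce^{-cd}$. Then $\norm{\Pi Zz}\ge\sqrt d/4$ for all such $z$.
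\end{proof}

Let $A_{[k]}$ consist of the first $k$ rows of $A$. For $0\le k\le m$ and $u\in[0,1]$, define
\[
H_{k,u}\equiv\begin{pmatrix}I-uP&-A_{[k]}^\top\\A_{[k]}P&\ell I\end{pmatrix},\qquad H_{k,u}^{-1}=\begin{pmatrix}M&N\\-N^\top P&Q\end{pmatrix}.
\]
Here $M=(I-uP+A_{[k]}^\top A_{[k]}P/\ell)^{-1}$, $N=MA_{[k]}^\top/\ell$ and $Q=(I-A_{[k]}PN)/\ell$. The matrix $R\equiv PM$ is symmetric positive definite. Pairs are measured by $\norm{(y,v)}_D^2\equiv\norm y_D^2+\norm v^2$, and $\norm{H_{k,u}^{-1}}_D$ is the induced operator norm. Unless stated otherwise, $H,M,N,Q,R$ refer to $(k,u)=(m,1)$. Thus \eqref{eq:system} reads $H(y,v)=(\bw,\zeta-A\bw)$.

\begin{lemma}\label{lem:inv}
With probability at least $1-Ce^{-cm}$, we have $\norm{AD^{1/2}}+\norm{A\bw}+\norm\zeta\le C$, and $\norm{H_{k,u}^{-1}}_D\le C$ for all $(k,u)$ with $u\le1-\kappa/8$ or $k\ge(1-\kappa/4)m$.
\end{lemma}

\begin{proof}
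The first claim follows from \eqref{eq:net} and Bernstein's inequality. Put $G=A_{[k]}P^{1/2}$ and $T=I-uP$. We show that
\begin{equation}\label{eq:twolower}
T+G^\top G\succeq cI,\qquad\ell I+GG^\top\succeq cI .
\end{equation}

The first bound is trivial if $u\le1-\kappa/8$. Otherwise let $\mathcal V$ be the spectral subspace on which $P>1-\kappa/4$. Assumption \ref{as:B} gives $\dim\mathcal V\le(1-\kappa/2)m$. By Lemma \ref{lem:rect} for the first $\lceil(1-\kappa/4)m\rceil$ rows, $G$ is bounded below on $\mathcal V$. Since $T\succeq\kappa/4$ on $\mathcal V^\perp$ and $\norm G\le C$, the bound follows.

For the second bound we may assume $k=m$ and $\ell\le\kappa/8$. Let $P'=P\mathbf 1(P\le a)$ for a small constant $a$. If $\tr P'\ge\kappa m/8$, then \eqref{eq:net} gives $AP'A^\top\succeq(\kappa/8-C\sqrt a)I\succeq cI$. Otherwise $\tr(P-P')\ge(1-\kappa/4)m$. By Cauchy--Schwarz and Assumption \ref{as:B}, the projection $\mathbf 1(P>a)$ then has rank at least $(1+\kappa/2)m$. Lemma \ref{lem:rect} for $Z^\top$ completes the proof of \eqref{eq:twolower}.

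Now let $H_{k,u}(y,v)=(h_1,h_2)$. Put $z=P^{1/2}y$ and $h=(P^{1/2}h_1,h_2)$. Then $(Tz-G^\top v,\,Gz+\ell v)=h$, so $z^\top Tz+\ell\norm v^2=\ip{(z,v)}h$. Also $\norm{Gz}^2+\norm{G^\top v}^2\le2\norm h^2+2(z^\top Tz+\ell\norm v^2)$. With \eqref{eq:twolower} this yields $\norm{(z,v)}\le C\norm h$. Finally, $y=uP^{1/2}z+A_{[k]}^\top v+h_1$ bounds $\norm y_D$.
\end{proof}

On this event $\norm{(y,v)}_D\le C$, and the blocks of each of these inverses satisfy
\begin{equation}\label{eq:blocks}
\norm{D^{1/2}MD^{-1/2}}+\norm{D^{1/2}N}+\norm{N^\top PD^{-1/2}}+\norm Q\le C,\qquad0\preceq R\preceq CD .
\end{equation}
We also record an exact identity. If $(y',v',w')$ solves \eqref{eq:system} for other data $(Z',\xi')$, then
\begin{equation}\label{eq:perturb}
H(y'-y,v'-v)=m^{-1/2}\big((Z'-Z)^\top v',\ \xi'-\xi-(Z'-Z)w'\big).
\end{equation}
It will be used together with $\norm{D^{-1/2}(w'-\bw)}\le2\norm{y'}_D$.

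\subsection{Reduction to bounded entries}

\begin{lemma}\label{lem:trunc}
There is a design $\tilde Z$ satisfying Assumption \ref{as:A} with $C$ in place of $K$, such that $|\tilde Z_{ij}|\le L\equiv C\sqrt{\log(1/\theta)}$ and the corresponding solution obeys $\norm{x-\tilde x}_D\le C\sqrt p$ w.h.p.
\end{lemma}

\begin{proof}
Let $L_0$ be a large multiple of $\sqrt{\log(1/\theta)}$. Put $Z^\circ_{ij}=Z_{ij}$ if $|Z_{ij}|\le L_0$. Otherwise draw $Z^\circ_{ij}$ afresh from the law of $Z_{ij}$ given $|Z_{ij}|\le L_0$. Then $Z^\circ_{ij}$ is independent of $Z_{ij}\mathbf 1(|Z_{ij}|>L_0)$, and $|Z_{ij}-Z_{ij}^\circ|\le2|Z_{ij}|\mathbf 1(|Z_{ij}|>L_0)$. Let $\tilde Z_{ij}$ be $Z^\circ_{ij}$ standardized.

Write $Z-\tilde Z=E_1+E_2$ with $E_1=\E[Z-\tilde Z\mid\tilde Z]$. The entries of $E_1$ are independent, centered and bounded by $\theta^{10}$. Given $(\tilde Z,\xi)$, the entries of $E_2$ are independent and centered, with $\psi_2$-norm at most $C$ and variance at most $\theta^{10}$. By \eqref{eq:perturb} and Lemma \ref{lem:inv} for both designs, it suffices to bound $\norm{E_l^\top\tilde v}_D+\norm{E_l\tilde w}$ by $C\sqrt p$ for $l=1,2$ when $\norm{(\tilde y,\tilde v)}_D\le C$. For $l=1$ this follows from \eqref{eq:net} applied to $\theta^{-10}E_1$.

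For $l=2$, condition on $(\tilde Z,\xi)$ and let $V=E_2^\top\tilde v$. Its coordinates are independent, centered and sub-gaussian, with variance at most $C\theta^{10}$. From $e^z\le1+z+z^2e^{|z|}$ and Cauchy--Schwarz,
\[
\log\E e^{\lambda V_j}\le C\lambda^2\min\{1,\theta^5e^{C\lambda^2}\}\le C\theta^2\lambda^2+C(|\lambda|-u)_+^2,\qquad u\equiv c\sqrt{\log(1/\theta)}.
\]
With $h=D^{1/2}g$, it follows that $\E e^{a^2\norm V_D^2/2}=\E e^{a\ip hV}\le\E e^{Ca^2F^2}$, where
\[
F^2=\theta^2\norm h^2+\sum_j(|h_j|-u/a)_+^2 .
\]
The function $F$ is $2$-Lipschitz in $g$. For a small constant $a$, $\E F^2\le C\theta^2\tr D\le Cp$, and Gaussian concentration gives $\E e^{Ca^2F^2}\le e^{Cp}$. Hence $\norm V_D\le C\sqrt p$ w.h.p. The same argument with $I_m$ in place of $D$ handles $E_2\tilde w$.
\end{proof}

\section{A priori estimates}\label{sec:apriori}

\begin{proposition}\label{prop:apriori}
The following hold.
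\begin{enumerate}
\item For each deterministic $\alpha$ with $\norm\alpha\le1$, $|\ip\alpha y|\le C\theta$ w.h.p.
\item W.h.p., $\norm v^2=1+O(\theta)$ and $Q_{ii}=1+O(\theta)$ for all $i$.
\item W.h.p., $\norm{v_S}^2\le C\{|S|\log(em/|S|)+p\}/m$ for all nonempty $S\subset\{1,\dots,m\}$.
\item There is an event $\mathcal E$, holding w.h.p., such that for all $u\ge\sqrt p$ and all deterministic $\Phi$ with $\norm\Phi_F\le1$,
\[
\Prob\big(\mathcal E,\ \ip\Phi{D^{1/2}(M-I)}>Cu\big)\le e^{-mu^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z_k$ be the $k$-th row of $Z$ and $a_k=z_k/\sqrt m$. We use the filtration generated by the pairs $(z_k,\xi_k)$. Write $M_k,N_k,R_k$ for the matrices attached to $H_{k,k/m}$, and $\check M_k,\check N_k,\check R_k$ for those attached to $H_{k-1,k/m}$. The latter are predictable. On the event of Lemma \ref{lem:inv}, on which we work, all of them satisfy \eqref{eq:blocks}. Whenever a concentration inequality is applied, a predictable coefficient that violates its bound is replaced by zero. This changes nothing on that event.

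We have $M_0=I$ and $R_0=P$. With $q_k\equiv\ell+a_k^\top\check R_ka_k$,
\begin{equation}\label{eq:update}
\check M_k=M_{k-1}+\tfrac1m\check M_kR_{k-1},\qquad M_k=\check M_k-q_k^{-1}\check M_ka_ka_k^\top\check R_k .
\end{equation}
Multiplying by $P$ gives the same recursions for $R_k$. In particular, $\check R_k-R_{k-1}$ has operator norm $O(1/m)$ and nuclear norm $O(1)$. For predictable $T_k$ with $0\preceq T_k\preceq CI$ and $\tr T_k\le Cm$, Hanson--Wright gives, w.h.p. for all $k$,
\begin{equation}\label{eq:hw}
a_k^\top T_ka_k=\tr T_k/m+O(\theta).
\end{equation}

(\textbf{Step 1}: \emph{Traces}). Let $\mathsf t_k=\tr(R_k-P)/m$ and $b_k=\tr R_k^2/m\le C$. Since $\ell+\tr P/m=1$, \eqref{eq:hw} gives $q_k=1+\mathsf t_{k-1}+O(\theta)$. As long as $q_k\ge1/2$, \eqref{eq:update} gives
\[
m(\mathsf t_k-\mathsf t_{k-1})=b_{k-1}(1-q_k^{-1})+O(\theta)=O(|\mathsf t_{k-1}|+\theta).
\]
As $\theta$ is small, induction and the discrete Gronwall inequality show that $q_k=1+O(\theta)$ for all $k$. Next,
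\begin{align*}
m(b_k-b_{k-1})&=\frac2m\tr\check R_k^3-\frac{2a_k^\top\check R_k^3a_k}{q_k}+\frac{(a_k^\top\check R_k^2a_k)^2}{q_k^2}+O(1/m)\\
&=b_{k-1}^2+O(\theta).
\end{align*}
Therefore $b_k=b(k/m)+O(\theta)$, where $b(t)\equiv b_0/(1-b_0t)\le K$.

Since $PN_ke_k=\check R_ka_k/q_k$, we have $\norm{PN_ke_k}^2=b(k/m)+O(\theta)$ and $Q_{mm}=1/q_m$. Apply these facts also to the at most $m^2$ orderings obtained by transposing two rows. This proves the claim on $Q_{ii}$, and gives $\norm{PN_ke_i}^2=b(k/m)+O(\theta)$ for all $i\le k$. As $P\check N_k=(I+\check R_k/m)PN_{k-1}$,
\begin{equation}\label{eq:PN}
\norm{P\check N_k}_F^2/m=(k/m)\,b(k/m)+O(\theta).
\end{equation}

(\textbf{Step 2}: \emph{The solution}). Let $(y^k,v^k,w^k)$ solve
\[
y^k=\tfrac kmw^k+A_{[k]}^\top v^k,\qquad A_{[k]}w^k+\ell v^k=\zeta_{[k]},\qquad w^k=\bw+Py^k .
\]
Then $y^0=0$, the case $k=m$ is \eqref{eq:system}, and $\norm{(y^k,v^k)}_D\le C$. Define
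\[
\check w^k=(I+\check R_k/m)w^{k-1},\qquad\varepsilon_k=\xi_k-\ip{z_k}{\check w^k},\qquad f_k=\frac1m\Big(\frac{z_k\varepsilon_k}{q_k}+w^{k-1}\Big).
\]
Subtracting consecutive systems gives
\begin{equation}\label{eq:solupdate}
y^k=y^{k-1}+\check M_kf_k,\qquad v^k=\Big(v^{k-1}-\check N_k^\top Pf_k,\ \frac{\varepsilon_k}{q_k\sqrt m}\Big).
\end{equation}

Put $r_k=\sigma_\xi^2+\norm{w^k}^2$. Given the past, $\varepsilon_k$ is sub-gaussian, $z_k\varepsilon_k$ has mean $-\check w^k$, and $\varepsilon_k^2$ has mean $r_{k-1}+O(1/m)$. Let $\alpha_k$ be predictable with $\norm{\alpha_k}\le C$, and let $T_k$ be as in \eqref{eq:hw}. Then
\begin{align*}
m\ip{\alpha_k}{f_k}&=\ip{\alpha_k}{z_k\varepsilon_k+\check w^k}+O(\theta)\big(1+|\ip{\alpha_k}{z_k}\varepsilon_k|\big),\\
mf_k^\top T_kf_k&=\varepsilon_k^2\tr T_k/m+O(\theta)(1+\varepsilon_k^2).
\end{align*}
Bernstein's inequality for martingales shows that, w.h.p. for all $j\le m$,
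\begin{equation}\label{eq:sums}
\sum_{k\le j}\ip{\alpha_k}{f_k}=O(\theta),\qquad\sum_{k\le j}f_k^\top T_kf_k=\frac1{m^2}\sum_{k\le j}r_{k-1}\tr T_k+O(\theta),
\end{equation}
and $m^{-1}\sum_{k\le m}(\varepsilon_k^2-r_{k-1})=O(\theta)$.

We have $\check M_k=I+\frac km\check R_k-A_{[k-1]}^\top\check N_k^\top P$. So w.h.p. $\norm{\check M_k^\top\alpha}\le C(1+\norm{A\alpha})\le C$, and (1) follows from \eqref{eq:solupdate} and \eqref{eq:sums}.

Next, $r_k-r_{k-1}=2\ip{\check R_kw^{k-1}}{f_k}+f_k^\top\check R_k^2f_k$. Hence $r_j=1-b_0+m^{-1}\sum_{k\le j}b(k/m)r_{k-1}+O(\theta)$. By Gronwall's inequality, $r_k=r(k/m)+O(\theta)$, where $r(t)\equiv(1-b_0)/(1-b_0t)$ solves $r'=br$. Expanding $\norm{v^k}^2-\norm{v^{k-1}}^2$ in the same way and using \eqref{eq:PN},
\[
\norm v^2=\int_0^1r(t)\{1+tb(t)\}\,dt+O(\theta)=r(1)+O(\theta)=1+O(\theta).
\]
This proves (2).

(\textbf{Step 3}: \emph{Proof of (3)}). As $\norm v\le C$, it suffices to treat $|S|\le c'm$ for a small constant $c'$. Let $w^{(S)}$ come from solving \eqref{eq:system} with the rows in $S$ deleted. By Lemma \ref{lem:inv} and a union bound, $\norm{w^{(S)}}\le C$ for all such $S$ with probability at least $1-Ce^{-cm}$. Extended by $v_S=0$, that solution satisfies every equation of \eqref{eq:system} except those of the rows in $S$. The bound on $H^{-1}$ therefore gives $\norm{v_S}\le C\norm{(\zeta-Aw^{(S)})_S}$.

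The vector $w^{(S)}$ is independent of the data in $S$. So, for $u\ge0$, the event that $\norm{w^{(S)}}\le C$ and $\norm{(\zeta-Aw^{(S)})_S}^2>C(|S|+u)/m$ has probability at most $e^{-u}$. Take $u=p+|S|\log(em/|S|)$ and sum over $S$.

(\textbf{Step 4}: \emph{Proof of (4)}). Summing \eqref{eq:update} gives $D^{1/2}(M-I)=\mathcal M+\mathcal R$, where
\begin{align*}
\mathcal M&=-\sum_kD^{1/2}\check M_k(a_ka_k^\top-I/m)\check R_k,\\
\mathcal R&=\sum_k(1-q_k^{-1})(D^{1/2}\check M_ka_k)(\check R_ka_k)^\top+\frac1m\sum_kD^{1/2}\check M_k(R_{k-1}-\check R_k).
\end{align*}
The matrix with columns $(1-q_k^{-1})D^{1/2}\check M_ka_k$ has Frobenius norm $O(\theta\sqrt m)$. The matrix with columns $\check R_ka_k$ has bounded operator norm, because
\[
\sum_k\check R_ka_ka_k^\top\check R_k\preceq2\sum_k(\check R_k-R_k)\preceq2P+2\sum_k(\check R_k-R_{k-1})\preceq CI .
\]
Thus $\norm{\mathcal R}_F\le C\sqrt p$ on the event $\mathcal E$ where Lemma \ref{lem:inv} and Step 1 apply.

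Split $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ carries the singular values above $1/u$. Then $\norm{\Phi_1}_*\le u$, so $\ip{\Phi_1}{D^{1/2}(M-I)}\le Cu$ on $\mathcal E$. Moreover
\[
\ip{\Phi_2}{\mathcal M}=-\frac1m\sum_k(z_k^\top T_kz_k-\tr T_k),\qquad T_k=\check R_k\Phi_2^\top D^{1/2}\check M_k,
\]
with $\norm{T_k}_F\le C$ and $\norm{T_k}\le C/u$. Iterating the exponential form of Hanson--Wright gives $\E\exp(cmu\ip{\Phi_2}{\mathcal M})\le e^{Cmu^2}$. Markov's inequality finishes the proof.
\end{proof}

\section{The score estimate}\label{sec:score}

In this section $|Z_{ij}|\le L$, with $L$ from Lemma \ref{lem:trunc}. Note that $L\le C\sqrt p$, $L^2\theta\le C$ and $e^{L^2}\le m^C$. Let $\omega_j^2\equiv D_{jj}+\bw_j^2$, so that $\sum_j\omega_j^2\le Cm$.

\subsection{Setup and statement}
We first modify the solution on a negligible set. Let $\cG_0$ be the set of $(Z,\xi)$ on which $\norm{H^{-1}}_D$ and $\norm{(y,v)}_D$ are bounded by a large constant. It contains the event of Lemma \ref{lem:inv}. It also contains every point obtained from that event by changing one entry of $Z$ by at most $2L$, since this changes $H$ and the right hand side by $O(L/\sqrt m)$.

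By \eqref{eq:perturb}, the map $(Z,\xi)\mapsto(y,v)$ is $Cm^{-1/2}$-Lipschitz on $\cG_0$, from the Hilbert norm $(\norm{ZD^{1/2}}_F^2+\norm{Z\bw}^2+\norm\xi^2)^{1/2}$ to $\norm\cdot_D$. Extend it by Kirszbraun's theorem and project onto a ball. From now on $(y,v)$ and $x=\sqrt m\,y$ denote this extension. Then \emph{everywhere}, if primes refer to a change of $Z_{ij}$ by at most $2L$,
\begin{equation}\label{eq:global}
\norm{(y,v)}_D\le C,\qquad\norm{x'-x}_D+\norm{v'-v}\le CL\omega_j .
\end{equation}

Let $g$ be independent of the data. For $t>0$ define
\[
\Lambda\equiv(e^{2tD^{-1}}-I)^{-1/2},\qquad\Gamma\equiv e^{-tD^{-1}/2},\qquad s\equiv\sqrt{t\wedge1},\qquad\cK_t\equiv\log\det(I+\Lambda^2).
\]
Then $\Lambda^2\preceq D/s^2$, $\Gamma^2\preceq D/s^2$ and $\norm\Gamma\le e^{-t/2}$. Set
\[
\cY\equiv\Lambda x+g,\qquad\rho_t\equiv\E[\Lambda g-x\mid\cY].
\]
This vector would vanish if $x$ were standard Gaussian.

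\begin{proposition}\label{prop:score}
There is $c_1=c_1(K)\in(0,1)$ such that, for all $t\ge t_0\equiv(\theta/c_1)^2$, we have $\E(\norm{\Gamma\rho_t}-\beta_t)_+\le m^Ce^{-p/2}$, where
\[
\beta_t\equiv\frac Cs\bigg\{\sqrt p+\frac{\sqrt m\,\theta^2}{s^2}+\Big(\sum_j1\wedge\frac{\bw_j^4}{s^4}\Big)^{1/2}+\Big(\frac{\cK_t}m\Big)^{1/2}\bigg\}.
\]
\end{proposition}

We take $\theta_0\le c_1$, so that $t_0\le1$ and $s\ge\theta/c_1\ge m^{-1/2}$.

\subsection{An exact identity}
Fix $(i,j)$ and replace $Z_{ij}$ by an independent copy $Z_{ij}'$. Primes denote the resulting quantities. The symbols $\E'$ and $\E_g$ integrate over $Z_{ij}'$ and over $g$ only. Suppressing $(i,j)$, write
\[
\delta=Z_{ij}'-Z_{ij},\qquad\bar v_i=\tfrac12(v_i+v_i'),\qquad\Delta=\Lambda(x'-x),\qquad d=\norm\Delta .
\]
Let $\psi(z)=1/(1+e^{-z})$ and $\mathsf k(d)=\E\psi(d\,\mathcal N(0,1)-d^2/2)$. Define
\[
\mathsf a\equiv\frac{\psi(\ip\Delta g-d^2/2)}{\mathsf k(d\wedge L)},\qquad\dot{\mathsf a}\equiv\frac{\psi'(\ip\Delta g-d^2/2)}{\mathsf k(d\wedge L)},\qquad W_j\equiv\sum_i\E'\big[\delta(\bar v_i\mathsf a-v_i)\big].
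\]

\begin{lemma}\label{lem:barker}
We have $\E[W-Z^\top v\mid\cY]=0$, and $\E_gW_j^2\le m^C\omega_j^2$ everywhere. If $d\le L$, then
\begin{equation}\label{eq:a}
\E_g\mathsf a=1,\qquad0\le\dot{\mathsf a}\le Ce^{d^2},\qquad\{\E_g(\dot{\mathsf a}-\tfrac12)^2\}^{1/2}\le Cd^2e^{d^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density. Given $(Z,Z',\xi)$, the density of $\cY$ is $\varphi(\cY-\Lambda x)$. Moreover
\[
\varphi(\cY-\Lambda x)\,\psi(\ip\Delta g-d^2/2)=\frac{\varphi(\cY-\Lambda x)\varphi(\cY-\Lambda x')}{\varphi(\cY-\Lambda x)+\varphi(\cY-\Lambda x')}.
\]
This expression, $d$ and $\bar v_i$ are symmetric in $(Z,Z')$, while $\delta$ is antisymmetric. Hence $\E[\delta\bar v_i\mathsf a\mid\cY]=0$. Since $\E'\delta=-Z_{ij}$, the first claim follows.

The bounds \eqref{eq:a} follow from $0\le\psi'\le1/4$, $|\psi'(z)-1/4|\le z^2$, $|\mathsf k(d)-1/2|\le d^2/8$ and $\mathsf k(d)\ge\frac12\Prob(\mathcal N(0,1)\ge d/2)\ge ce^{-d^2/4}$. Finally, $\E_g(\mathsf a-1)^2\le m^Cd^2$ for every $d$. For $d\le1$ this is the Poincar\'e inequality, as $\nabla_g\mathsf a=\dot{\mathsf a}\Delta$. For $d>1$ it holds because $\mathsf a\le m^C$. Now \eqref{eq:global} bounds $W_j$.
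\end{proof}

\subsection{A high probability event}
Choose a constant $c_0\in(0,1/2]$ so small that $\chi_{ij}\equiv\exp(4c_0^2Z_{ij}^2)$ satisfies $\E\chi_{ij}^8\le2$ and $\chi_{ij}^8\le1/\theta$. Call column $j$ \emph{regular} if
\[
\sum_i\chi_{ij}^8\le3m\qquad\text{and}\qquad\Big|\sum_i(Z_{ij}^2-1)\Big|\le Cm\theta .
\]
By the Hoeffding and Bernstein inequalities, each column is irregular with probability at most $3e^{-p}$.

Let $\cG$ be the intersection of the events in Lemma \ref{lem:inv} and Proposition \ref{prop:apriori}-(2),(3),(4) with the following four events:
\begin{enumerate}
\item[(a)] $|w_j-\bw_j|\le C\theta$ for all $j$;
\item[(b)] $|x_j|\le C\sqrt p$ for all $j$ with $|\bw_j|\ge\theta$;
\item[(c)] $\sum_{j\text{ irregular}}\omega_j^2\le1/m$;
\item[(d)] the matrix with entries $\sqrt{D_{jj}}(Z_{ij}^2-1)$ has norm at most $C\sqrt m$.
\end{enumerate}
Then $\cG$ holds w.h.p., whatever $n$ is. Indeed, $|w_j-\bw_j|\le C\sqrt{P_{jj}}$, so (a) concerns only the at most $m^2$ indices with $P_{jj}>\theta^2$. Likewise (b) concerns at most $m$ indices. Both follow from Proposition \ref{prop:apriori}-(1). Markov's inequality gives (c), and \eqref{eq:latala} gives (d).

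The rest of this subsection takes place on $\cG$. Put
\[
\mathsf v_i\equiv|v_i|+m^{-1/2},\qquad\nu_j\equiv|w_j|+\sqrt{D_{jj}/m}.
\]
Then $\mathsf v_i\le C\theta$, $\nu_j\le|\bw_j|+C\theta$ and $\sum_j\nu_j^2\le C$. For regular $j$, the set $S_u=\{i:\chi_{ij}>u\}$ has at most $3mu^{-8}$ elements and is empty for $u\ge\theta^{-1/8}$. Proposition \ref{prop:apriori}-(3) gives $\norm{v_{S_u}}^2\le C(u^{-4}+\theta^2)$. Integrating against $2u\,du$, we obtain
\begin{equation}\label{eq:column}
\sum_i\mathsf v_i^2\chi_{ij}^2\le C\qquad\text{for regular }j .
\end{equation}

Let $\mathsf n_{ij}\equiv(PN)_{ji}$. By \eqref{eq:blocks}, $\sum_i\mathsf n_{ij}^2\le CD_{jj}$ and $R_{jj}\le CD_{jj}$. Identity \eqref{eq:perturb} gives
\begin{equation}\label{eq:entry}
\begin{gathered}
x'-x=\delta(v_i'Me_j-w_j'Ne_i),\\
v_i'-v_i=-\frac\delta{\sqrt m}(v_i'\mathsf n_{ij}+w_j'Q_{ii}),\qquad w_j'-w_j=\frac\delta{\sqrt m}(v_i'R_{jj}-w_j'\mathsf n_{ij}).
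\end{gathered}
\end{equation}
As $v_i'$ and $w_j'$ are bounded, $|v_i'-v_i|\le C|\delta|/\sqrt m\le C\theta$. Substituting this back into \eqref{eq:entry} yields
\begin{equation}\label{eq:entrybounds}
\begin{gathered}
|v_i'|\le C\min\{\theta,(1+|\delta|)\mathsf v_i\},\qquad|w_j'|\le C\nu_j,\\
|v_i'-v_i|\le\frac{C|\delta|}{\sqrt m}(\theta+|\bw_j|),\qquad|w_j'-w_j|\le\frac{C|\delta|}{\sqrt m}\sqrt p\,\nu_j .
\end{gathered}
\end{equation}

Let $J\equiv\{j:|\bw_j|\le c_1s\}$. This set is deterministic and $|J^c|\le C/s^2$. If $c_1$ is small enough, then for $j\in J$,
\begin{equation}\label{eq:jump}
d\le C|\delta|\frac{\theta+|\bw_j|}s\le c_0|\delta|\le L,\qquad\text{and so}\qquad\E'(1+|\delta|)^6e^{d^2}\le C\chi_{ij}.
\end{equation}

\subsection{Proof of Proposition \ref{prop:score}}
Let $J'$ be the set of regular columns in $J$. Let $\Pi$ and $\Pi'$ be the coordinate projections on $J$ and $J'$. We use Lemma \ref{lem:barker} only on $J$. The few remaining coordinates are bounded directly, which is why localized signals are allowed.

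(\textbf{Step 1}: \emph{Decomposition}). Since $\Pi$ is deterministic, $\rho_t=\E[\Theta\mid\cY]$ with $\Theta=\Lambda g-x+\Pi(Z^\top v-W)$. Write $\Theta=\mathbf 1_{\cG}(\Theta_1+\Theta_2)+\Theta_3$, where
\begin{gather*}
\Theta_1=(I-M^\top)\Lambda g,\qquad\Theta_2=M^\top\Lambda g-x+\Pi Z^\top v-\Pi'W,\\
\Theta_3=\mathbf 1_{\cG^c}\Theta-\mathbf 1_{\cG}(\Pi-\Pi')W .
\end{gather*}
We have $\E\norm{\Gamma\Theta}^2\le m^C$, by \eqref{eq:global}, Lemma \ref{lem:barker}, $\Lambda^2,\Gamma^2\preceq mD$, and $\E\norm{Z\Pi\Gamma}_F^2\le m\tr\Gamma^2$. Also $\E\norm{(\Pi-\Pi')W}^2\le m^C\sum_j\omega_j^2\cdot3e^{-p}$. Therefore
\begin{equation}\label{eq:theta3}
\E\norm{\Gamma\Theta_3}\le m^Ce^{-p/2}.
\end{equation}

(\textbf{Step 2}: \emph{The mean of $\Theta_2$}). Fix the data in $\cG$. For $j\in J'$, \eqref{eq:a} and \eqref{eq:entry} give
\[
\E_gW_j=-\frac1{2\sqrt m}\sum_i\E'\big[\delta^2\{v_i'\mathsf n_{ij}+(w_j'-w_j)Q_{ii}+w_jQ_{ii}\}\big].
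\]
The first term is at most $C\theta m^{-1/2}\sum_i\chi_{ij}|\mathsf n_{ij}|\le C\theta\sqrt{D_{jj}}\le C\sqrt p\,\nu_j$ in absolute value. The second is $O(\sqrt p\,\nu_j)$ by \eqref{eq:entrybounds}. For the third, use $\E'\delta^2=1+Z_{ij}^2$, regularity, and $Q_{ii}=1+O(\theta)$. We get
\[
\E_gW_j=-\sqrt m\,w_j+O(\sqrt p\,\nu_j).
\]
Recall that $x=Z^\top v+\sqrt m\,w$. So the $j$-th coordinate of $\E_g\Theta_2$ is $O(\sqrt p\,\nu_j)$ on $J'$. It equals $-\sqrt m\,w_j=O(\sqrt m\,\omega_j)$ on $J\setminus J'$, and $-x_j$ on $J^c$. By (b) and (c),
\begin{equation}\label{eq:mean}
\norm{\E_g\Theta_2}\le C\sqrt p/s .
\end{equation}

(\textbf{Step 3}: \emph{The fluctuation of $\Theta_2$}). For $j\in J'$ put
\[
\lambda_j=\sum_i\E'[\delta^2\bar v_iv_i'\dot{\mathsf a}],\qquad\mathsf F_{ij}=\E'[\delta^2\bar v_iw_j'\dot{\mathsf a}],
\]
and set both to zero for $j\notin J'$. By \eqref{eq:entry}, the matrix whose $j$-th column is the gradient in $g$ of $(\Theta_2)_j$ is
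\[
\mathcal J=\Lambda M\diag(1-\lambda_j)+\Lambda N\mathsf F .
\]
By \eqref{eq:a}, \eqref{eq:entrybounds} and \eqref{eq:jump}, $|\lambda_j|\le C\sum_i\mathsf v_i^2\chi_{ij}$ and $|\mathsf F_{ij}|\le C\mathsf v_i\chi_{ij}\nu_j$. So \eqref{eq:column} gives $|\lambda_j|\le C$ and $\norm{\mathsf F}_F\le C$ for every $g$. With \eqref{eq:blocks},
\begin{equation}\label{eq:jac}
\norm{\mathcal J}\le\frac Cs,\qquad\norm{\mathcal J}_F^2\le\frac C{s^2}\Big(1+\sum_jD_{jj}(1-\lambda_j)^2\Big).
\end{equation}

Let $j\in J'$. By \eqref{eq:a}, \eqref{eq:jump} and \eqref{eq:column}, replacing $\dot{\mathsf a}$ by $1/2$ changes $\lambda_j$ by at most $C(\theta+|\bw_j|)^2/s^2$ in $L^2(g)$. Then replacing $\bar v_iv_i'$ by $v_i^2$ changes it by at most
\[
C(\theta+|\bw_j|)m^{-1/2}\sum_i\mathsf v_i\chi_{ij}\le C(\theta+|\bw_j|).
\]
What remains is $\norm v^2+\frac12\sum_iv_i^2(Z_{ij}^2-1)$. Here $\norm v^2=1+O(\theta)$, and (d) gives
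\[
\sum_jD_{jj}\Big(\sum_iv_i^2(Z_{ij}^2-1)\Big)^2\le Cm\sum_iv_i^4\le Cp .
\]
The indices outside $J'$ contribute at most $|J^c|+1$ to the sum in \eqref{eq:jac}. Altogether,
\[
\E_g\norm{\mathcal J}_F^2\le\frac C{s^2}\Big(p+\frac{m\theta^4}{s^4}+\sum_j1\wedge\frac{\bw_j^4}{s^4}\Big).
\]
The Poincar\'e inequality and \eqref{eq:mean} now give $\E_g\norm{\Theta_2}\le\beta_t/4$. By \eqref{eq:jac}, $\norm{\Theta_2}$ is $C/s$-Lipschitz in $g$. Gaussian concentration yields
\begin{equation}\label{eq:theta2}
\E(\mathbf 1_{\cG}\norm{\Theta_2}-\beta_t/2)_+\le m^Ce^{-p}.
\end{equation}

(\textbf{Step 4}: \emph{The term $\Theta_1$}). Let $T=\mathbf 1_{\cG}D^{1/2}(M-I)$, so $\norm T\le C$ and $\norm T_F\le C\sqrt m$. Write $g=(g'+g'')/\sqrt2$ with $g',g''$ independent standard Gaussian vectors. Put $\cY_1=\sqrt2\Lambda x+g'$ and $\bar T=\E[T\mid\cY_1]$. Then $\cY=(\cY_1+g'')/\sqrt2$. Since $\E[g''\mid Z,\xi,g]=g/\sqrt2$ and $g''$ is independent of $(Z,\xi,\cY_1)$,
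\begin{equation}\label{eq:split}
\E[\mathbf 1_{\cG}\Theta_1\mid\cY]=-\sqrt2\,\E[\bar T^\top D^{-1/2}\Lambda g''\mid\cY].
\end{equation}

We bound $\norm{\bar T}_F$ by a change of measure. Let $\pi$ be the density of $\mathcal N(0,I+2\Lambda^2)$. Let $\mathsf O=2\Lambda^2(I+2\Lambda^2)^{-1}$, so that $\tr\mathsf O\le2\cK_t$. Given the data, the log-likelihood ratio of $\cY_1$ against $\pi$ is
\[
\iota\equiv\log\frac{\varphi(g')}{\pi(\cY_1)}\le\cK_t+\tfrac12\norm x_{\mathsf O}^2+\sqrt2\,\ip{\Lambda(I-\mathsf O)x}{g'}.
\]
The last term is conditionally Gaussian with variance at most $\norm x_{\mathsf O}^2$. On $\cG$ we have $\norm x_{\mathsf O}\le C\norm{Z\mathsf O^{1/2}}+C\sqrt m$. By \eqref{eq:net}, $\Prob(\cG,\iota>\iota_0)\le3e^{-m}$ for $\iota_0=C(m+\cK_t)$.

Let $\Phi(\cY_1)=\bar T/\norm{\bar T}_F$, with $0/0=0$, and let $u^2=p+1+\iota_0/m$. Proposition \ref{prop:apriori}-(4) gives
\[
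\Prob\big(\ip{\Phi(\cY_1)}T>Cu\big)\le3e^{-m}+e^{\iota_0}\int\Prob\big(\ip{\Phi(z)}T>Cu\big)\pi(z)\,dz\le4e^{-m}.
\]
Since $\norm{\bar T}_F=\E[\ip{\Phi(\cY_1)}T\mid\cY_1]$, Jensen's inequality gives $\E(\norm{\bar T}_F-Cu)_+\le C\sqrt m\,e^{-m}$.

Given $\cY_1$, the variable $\norm{\bar T^\top D^{-1/2}\Lambda g''}$ has mean at most $\norm{\bar T}_F/s$ and is $C/s$-Lipschitz in $g''$. Also $u\le C(\sqrt p+\sqrt{\cK_t/m})$. Hence \eqref{eq:split}, Gaussian concentration and Jensen's inequality give
\[
\E\big(\norm{\E[\mathbf 1_{\cG}\Theta_1\mid\cY]}-\beta_t/2\big)_+\le m^Ce^{-p}.
\]
Together with \eqref{eq:theta3}, \eqref{eq:theta2} and $\norm\Gamma\le1$, this proves the proposition.\qed

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:core}}
By Lemmas \ref{lem:inv} and \ref{lem:trunc}, we may work with the bounded design and the modified $x$ of Section \ref{sec:score}. We may also assume that $f$ is smooth.

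(\textbf{Step 1}: \emph{The total cost}). Let $\mathcal B(t)=\int_t^\infty e^{-u/2}\beta_u\,du$. We claim that $\mathcal B(t_0)\le C\sqrt p$. For $t\ge1$ we have $\cK_t\le\tr\Lambda^2\le2m$, so $\beta_t\le C\sqrt p$. On $[t_0,1]$ substitute $dt=2s\,ds$. The first two terms of $\beta_t$ contribute $O(\sqrt p+\sqrt m\,\theta)=O(\sqrt p)$. For the other two, note that
\[
\int_0^\infty\sum_j\Big(1\wedge\frac{\bw_j^4}{s^4}\Big)s\,ds=\norm\bw^2\le1,\qquad\int_0^\infty\cK_t\,dt=\frac{\pi^2}{12}\tr D\le Cm .
\]
By Cauchy--Schwarz they contribute at most $C(\int_\theta^1ds/s)^{1/2}\le C\sqrt p$.

(\textbf{Step 2}: \emph{Interpolation}). Let $U_t=e^{-tD^{-1}}x+(I-e^{-2tD^{-1}})^{1/2}g$. It is a linear function of $\cY$, and $D\,dU_t/dt=\Gamma^2(\Lambda g-x)$. Take a smooth $\mathsf h$ with $\mathbf 1_{[1,\infty)}\le\mathsf h\le\mathbf 1_{(0,\infty)}$ and $0\le\mathsf h'\le2$. Define
\[
\mathcal I(t)=\E\,\mathsf h\big(f(DU_t)-\E f(Dg)-\sqrt{2p}-\mathcal B(t)\big).
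\]
Differentiating and conditioning on $\cY$, we get
\[
\mathcal I'(t)=\E\big[\mathsf h'(\cdot)\{\ip{\nabla f(DU_t)}{\Gamma^2\rho_t}+e^{-t/2}\beta_t\}\big]\ge-2e^{-t/2}\,\E(\norm{\Gamma\rho_t}-\beta_t)_+ .
\]
Gaussian concentration gives $\mathcal I(\infty)\le e^{-p}$. So Proposition \ref{prop:score} implies $\mathcal I(t_0)\le m^Ce^{-p/2}$. Outside an event of this probability, $f(DU_{t_0})\le\E f(Dg)+C\sqrt p$.

Finally, $\norm{D(U_{t_0}-x)}\le\sqrt{t_0}(\norm x_D+\sqrt2\norm g_D)\le C\sqrt p$ w.h.p. This proves the upper tail. Applying it to $-f$ gives the lower tail.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}
We may assume $\Omega\ne0$ and $\varsigma_\eta>0$. All quantities in the theorem are continuous in $\eta$, also at an admissible $\eta=0$, and the inequality defining the event is strict. So it suffices to treat $\eta_0>0$. Let $p$ satisfy \eqref{eq:D}.

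(\textbf{Step 1}: \emph{A single $\eta$}). Normalize $\varsigma=1$, write $\mathfrak c=\mathfrak c_\eta(\Omega)$, and set
\[
D=\{(P^2+B^\top B/\mathfrak c^2)/2\}^{1/2}.
\]
Then $D\preceq I$. Operator monotonicity of the square root gives $P\preceq\sqrt2D$. The triangle inequality for the nuclear norm gives $\tr D\le\tr P+\norm B_*/\mathfrak c\le2m$. So \eqref{eq:D} holds. Since $\norm{Bz}\le\sqrt2\,\mathfrak c\norm{Dz}$ for all $z$, $\mathsf g(\hmu)$ is a function of $Dx$ with Lipschitz constant $\mathfrak c\sqrt{2/m}$. The same function of $Dg$ is $\mathsf g(\hmu^{\seq})$. By Theorem \ref{thm:core}, with probability at least $1-m^Ce^{-p/2}$,
\begin{equation}\label{eq:pointwise}
|\mathsf g(\hmu_\eta)-\E\mathsf g(\hmu_\eta^{\seq})|\le C\theta\,\varsigma_\eta\mathfrak c_\eta(\Omega).
\end{equation}

(\textbf{Step 2}: \emph{Uniformity}). Let $\eta'\in[\eta_0,\eta_1]$ satisfy $|\log(\tau_{\eta'}/\tau_\eta)|\le1/m$. In the coordinates attached to $\eta$, the estimator $\hmu_{\eta'}$ solves \eqref{eq:system} with $\ell$ replaced by $\ell'=\eta'/(\phi\tau_\eta)$. Here $|\ell'-\ell|\le|\tau_{\eta'}/\tau_\eta-1|\le2/m$. So on the event of Lemma \ref{lem:inv} for $\eta$,
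\[
\norm{\Omega(\hmu_{\eta'}-\hmu_\eta)}\le C\varsigma_\eta\mathfrak c_\eta/m\qquad\text{for all such }\eta'.
\]
For the sequence model, let $\partial=d/d\log\tau$. Then $\partial P=-P(I-P)$, $\partial B=-B(I-P)$ and $\partial\bw=P\bw$. By \eqref{eq:varsigma}, $\varsigma$ and $\mathfrak c$ change by factors $1+O(1/m)$ between $\eta$ and $\eta'$. Moreover $\Omega\hmu^{\seq}=B\Sigma^{1/2}\mu_0+\varsigma Bg/\sqrt m$, where $\partial(B\Sigma^{1/2}\mu_0)=B\bw$ and $\norm B_F\le\mathfrak c\sqrt m$. Hence $\E\mathsf g(\hmu^{\seq})$ changes by $O(\varsigma_\eta\mathfrak c_\eta/m)$.

A union bound over a grid in $\log\tau$ now gives \eqref{eq:pointwise} for all $\eta\in[\eta_0,\eta_1]$, except with probability $m^C\log(e\tau_{\eta_1}/\tau_{\eta_0})e^{-p/2}$. Choose $p=m\epsilon^2/C'$ with $C'$ large. The inequality $1\wedge a\le a^{1/C}$ reduces the factor $m^C$ to $m$. If $p<\log m$ or $m\le2$, the asserted bound is trivial for large $C$.\qed

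\subsection{Proofs of Corollaries \ref{cor:prop} and \ref{cor:np}}
Under the conditions of Corollary \ref{cor:prop}, \cite[Proposition 2.1-(2)]{HX} states that $1/C\le\tau_\eta\le C$ on $\Xi_K$. Hence
\[
\tr P_\eta^2\le\norm{P_\eta}\tr P_\eta\le\frac{mK}{K+\tau_\eta},
\]
so Assumption \ref{as:B} holds with a larger constant. By \eqref{eq:varsigma} and \eqref{eq:cbounds}, $\varsigma_\eta\mathfrak c_\eta(I)\le C$. Apply Theorem \ref{thm:main} with $\Omega=I$.

Under the conditions of Corollary \ref{cor:np}, $\varsigma_\eta^2\le K\sigma_\xi^2$. By \eqref{eq:varsigma} this forces Assumption \ref{as:B}. Apply Theorem \ref{thm:main} with $\Omega=\Sigma^{1/2}$ and $\eta_0=\eta_1=\eta$.\qed

\subsection{Proof of Proposition \ref{prop:lower}}
Here $\hmu_\eta^{\seq}=\varrho(\eta)g/\sqrt n$, where $\varrho(\eta)^2=2/\{(1+\tau_\eta)^2-2\}$. The function $\varrho$ does not depend on $n$. It is positive, continuous and strictly decreasing, with $\varrho(0)=1$. The law of the whole path $(\hmu_\eta)_\eta$ is invariant under rotations.

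(1). By Corollary \ref{cor:prop}, $\norm{\hmu_0}>1/2$ with probability at least $1/2$. The direction of $\hmu_0$ is uniform on the sphere and independent of the norm. Its first coordinate exceeds $2\epsilon$ with probability at least $ce^{-Cn\epsilon^2}$.

(2). Let $k_0=\lfloor n^{1/4}\rfloor$. Choose $\eta_1,\dots,\eta_{k_0}\in[0,1]$ such that the radii $\varrho_k=\varrho(\eta_k)$ are $2h$ apart, with $h\asymp n^{-1/4}$. The function
\[
\mathsf g(\mu)=\max_{k\le k_0}\min\big\{|\mu_k|,\ (h-|\norm\mu-\varrho_k|)_+\big\}
\]
is $1$-Lipschitz. For each $k$ it is at most $|\mu_k|+|\norm\mu-\varrho_k|$, so $\E\mathsf g(\hmu_{\eta_k}^{\seq})\le C/\sqrt n$. By Corollary \ref{cor:prop}, with probability tending to one, $|\norm{\hmu_{\eta_k}}-\varrho_k|\le h/2$ for all $k$. On this event $\mathsf g(\hmu_{\eta_k})\ge|(\hmu_{\eta_k})_k|\wedge(h/2)$.

By rotation invariance, it remains to bound $\max_k|\ip{o_k}{u_k}|$ from below, for fixed unit vectors $u_k$ and the rows $o_k$ of a Haar orthogonal matrix. By Markov's inequality, $\sum_{i<k}\ip{o_i}{u_k}^2\le1/2$ for all $k$, except with probability $k_0^2/n$. Given $o_1,\dots,o_{k-1}$ satisfying this inequality, $|\ip{o_k}{u_k}|\ge c\sqrt{\log n/n}$ has probability at least $n^{-1/8}$ if $c$ is small. So this fails for every $k$ with probability at most $k_0^2/n+(1-n^{-1/8})^{k_0}$, which tends to zero.\qed

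\end{document}
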